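# Adaptive Inference of All Marginals at Once: Near-Optimal Approximate Belief Tables at Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive inference returns one requested marginal in logarithmic time after a graphical model changes. We study the problem of keeping *every* marginal written down, approximately, after every change. Our models are factor graphs of bounded treewidth, arity and domain size, whose factors and structure may both change. We count real operations at unit cost and assume no decay of correlations.

We give two deterministic algorithms. The first is correct on all update sequences. When the updates are observations drawn from the model, it keeps all $n$ marginals current through $n$ observations in $n\,\mathrm{polylog}\,n$ expected total time, to constant relative error for probabilities above $1/\mathrm{poly}(n)$. The second is near-optimal on each individual sequence. Given a constant-factor slack in accuracy, its time is within a polylogarithmic factor of the input size plus the number of table entries that a clairvoyant algorithm must overwrite. On pairwise forests the cost of this second guarantee is singly exponential in the domain size, which we prove necessary under the Orthogonal Vectors hypothesis.

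## 1 Introduction

The sum-product algorithm produces a table of beliefs, one for each variable. Many applications depend on the whole table. A diagnostic system must notice when any fault becomes likely, a smoother revises its estimates of all past states, and an experimenter looks for the most uncertain variable. Acar, Ihler, Mettu and Sümer [2] showed that a changing tree-structured model can be stored in a *cluster tree*, with updates and marginal queries taking expected $O(\log n)$ time. Their representation is implicit: the user has to know which variable to ask about.

A Markov chain on $n$ variables illustrates the obstacle to keeping the table itself. One observation can alter all $n$ marginals, so recomputing them through $n$ observations takes quadratic time. Querying the cluster tree for each of them is no faster. Nor can small changes be ignored, since they accumulate. An efficient algorithm must find the entries that have drifted without examining the others.

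In this paper we solve this problem for factor graphs with $n$ vertices, domain size $d$, factor arity $k$ and treewidth $w$, under $T$ changes to the factors or the graph. Each entry is kept to relative error $\varepsilon$ down to a floor $\tau$; the choice $\tau=1$ gives additive error. We count real operations at unit cost and write $\lambda=\lceil\log_2(n+T)\rceil+1$.

Our first algorithm (Sec. 4) is correct for arbitrary updates, and its time is governed by the *squared* movement of the marginals. Suppose the updates are observations drawn from the model, chosen by any adaptive strategy. Then its expected total time is
$$d^{O(kw)}\Big((n+T)\lambda^2+n\lambda^4\,\frac{\log(2/\tau)}{\varepsilon^2}\Big).$$
For fixed $d,k,w,\varepsilon$, with $T=O(n)$ and $\tau=1/\mathrm{poly}(n)$, all the intermediate posteriors together therefore cost only a polylogarithmic factor more than the final one. For small $\varepsilon$ and $\tau$, the term $n\varepsilon^{-2}\log(1/\tau)$ is unavoidable (Sec. 6).

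Our second algorithm (Sec. 5) makes no assumption about the data. Let $\mathrm{OPT}(\varepsilon)$ be the least number of overwrites that keep the table $\varepsilon$-accurate when the whole sequence is known in advance. For fixed $d,k,w$ and $\eta>0$, we maintain accuracy $(1+\eta)\varepsilon$ in time $(n+T+\mathrm{OPT}(\varepsilon))\,\mathrm{polylog}\,n$. The degree of the polylogarithm depends on $d,k,w$, but the overhead is independent of $\varepsilon$ and $\tau$.

On pairwise forests this overhead is at most $2^{O(d)}n^{\alpha}$ for every fixed $\alpha>0$. Under the Orthogonal Vectors hypothesis, no deterministic algorithm achieves even $2^{o(d)}n^{1-\alpha}$ (Sec. 6). Thus the polynomial dependence on $d$ of the first algorithm cannot be combined with the guarantee of the second.

**Related Work.** Logarithmic-time queries under changing evidence are due to Delcher *et al.* [6]. Acar *et al.* [2] added changes to factors and tree structure, and later treated graphs with cycles [3, 16]. Korhonen [12] maintains dynamic programs on any changing graph of bounded treewidth, and we use his structure as a black box. These methods give access to marginals one query at a time.

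The closest result with explicit output is that of Sümer *et al.* [16], who update a MAP configuration in time roughly proportional to the number of variables that change. For beliefs, a common approach is to stop propagating changes that fall below a threshold [11, 13]. Feng *et al.* [9] maintain estimates by sampling under a weak-dependence condition. We know of no earlier sublinear amortized bound for the full table in general tree models with strong dependencies.

Several of our ingredients come from other areas.

- Checking an implicit vector for large changes over dyadic time windows is a technique from interior-point methods, including ones built on elimination and separator trees [7, 8]. We replace their random sketches by exact Gram matrices of conditional probabilities, and their step-size bounds by the classical martingale property of posteriors.
- Approximating a maximum by an even power sum is standard; see [5]. The interval-halving rule of Sec. 5 is from Yi and Zhang [18].
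- The gap construction in Sec. 6 is Rubinstein's [14], following [1]. We embed it in a tree model.

## 2 Background

**Factor Graphs.** A factor graph is a bipartite graph joining each factor to the variables that are its arguments. Ours have $n$ vertices in total. Each variable takes at most $d\ge2$ values, and each factor is a nonnegative function of at most $k$ variables. The model is the normalized product of the factors.

An *update* replaces one factor by another, with arbitrary new arguments and values. The constant $1$ serves as an absent factor, so updates include insertions and deletions. We assume that, initially and after every update, the normalizing constant is positive and the factor graph has treewidth at most $w$, where $w\ge 1$. Factor forests have $w=1$, and *pairwise forests* also have $k=2$.

Arithmetic, comparisons, $\exp$ and $\ln$ on real numbers take unit time.

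**Belief Tables.** An *entry* is a pair $e=(v,a)$ consisting of a variable and a value. Let $p_e(j)$ be the probability that $x_v=a$ after $j$ updates. Fix $\tau\in(0,1]$ and put $u_e(j)=p_e(j)+\tau$.

**Definition 2.1.** *A table $(b_e)$ is **$\varepsilon$-accurate** at time $j$ if*
$$\big|\ln(b_e+\tau)-\ln u_e(j)\big|\le\varepsilon\qquad\text{for every entry }e.$$
*For a given update sequence, $\mathrm{OPT}(\varepsilon)$ is the least number of single-entry overwrites with which a freely initialized table can be kept $\varepsilon$-accurate at all times $0,\dots,T$.*

An algorithm must store its table as an array and make it accurate before receiving the next update. Throughout, $0<\varepsilon\le1/2$.

**Observations Drawn from the Model.** By this phrase we mean the following process. A hidden assignment $x^*$ is drawn from the initial model. At each step an observer chooses a set $S$ of at most $k$ variables and a noise model $L(y\mid x_S)$. The choice may depend on all earlier outcomes and on the table. The observer receives $y\sim L(\cdot\mid x^*_S)$, and the update multiplies $L(y\mid\cdot)$ into a factor on $S$, possibly a previously absent one. The treewidth must remain at most $w$.

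By Bayes' rule, $p_e(j)$ is then the conditional probability that $x^*_v=a$ given the history. Hence $u_e(0),u_e(1),\dots$ is a martingale.

**Dynamic Tree Decompositions.** A tree decomposition is a tree of vertex sets, called *bags*. The bags containing any given vertex form a nonempty subtree, and each edge is assigned to one bag containing both its ends.

We use the following result [12, Theorem 1.1]. Let an initially edgeless $n$-vertex graph undergo edge insertions and deletions while its treewidth stays at most $w$. One can deterministically maintain a rooted binary tree decomposition with bags of size at most $9w+9$ and depth $2^{O(w)}\log n$. One can also maintain any labeling in which a node's label is computed from its bag, its assigned edges and its children's labels. In the amortized sense, initialization takes $2^{O(w)}n$ steps and label evaluations, and each edge operation takes $2^{O(w)}\log n$. Operations rebuild prefixes of the tree, so the ancestors of a relabeled node are also relabeled.

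## 3 A Cluster Tree with History

**Construction.** We first move all weights onto edges. Give each factor vertex $f$ a value in $\{1,\dots,d\}^k$. The edge from $f$ to its $i$th argument has weight $1$ if that argument equals the $i$th coordinate, and $0$ otherwise. Its first edge is also multiplied by $f$ evaluated at these coordinates. Unused coordinates only scale the normalizing constant, so the marginals of the variables are unchanged.

An update now consists of at most $k$ edge deletions followed by at most $k$ insertions. Every intermediate graph has treewidth at most $w$. Each bag has at most
$$D=d^{\,k(9w+9)}$$
configurations, and factors of $d$, $k$ and $2^{O(w)}$ are absorbed into $D^{O(1)}$.

Each label evaluation creates a new *record* $t$. It holds its creation time, its bag $X_t$, and pointers to the records of its children. After each update we add a top record with an empty bag. *Version $j$* is the tree of records after update $j$. Old records are retained, so earlier versions remain readable. A record that leaves the current tree never returns.

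Every version has depth at most $H=2^{O(w)}\log n$. The total number of records created, including those needed to load the initial model, is
$$R\le D^{O(1)}(n+T)\log n.$$

**Labeling.** The *interior* $I(t)$ consists of the vertices that occur in bags below $t$ but not in $X_t$. A child $s$ of $t$ *owns* the vertices of $X_s\setminus X_t$. Thus $I(t)$ is the disjoint union, over the children $s$, of $I(s)$ and the vertices owned by $s$. We use the same words and notation for the entries of these vertices.

The cluster function $c_t$ is the product of the edge weights assigned to the subtree of $t$, summed over $I(t)$. It is a function of $X_t$, computed from the children's cluster functions by the usual sum-product step. For each child $s$, record $t$ also stores the matrix
$$K_{ts}(x,y)=\frac{\mathbf 1[y\sim x]\;c_s(y)}{\sum_{y'\sim x}c_s(y')}.$$
Here $x$ and $y$ are configurations of $X_t$ and $X_s$, the relation $y\sim x$ means agreement on $X_t\cap X_s$, and $0/0=0$. These fields take $D^{O(1)}$ time to compute and are never modified.

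For a record $t$ of version $j$, let the row vector $\pi^j_t$ be the marginal distribution of $X_t$ at time $j$. At the top record it is the scalar $1$. For $e=(v,a)$, let $\chi_e$ be the column vector indicating $x_v=a$ among the configurations of a bag that contains $v$.

**Lemma 1 (Conditional Structure).** *If $s$ is a child of $t$ in version $j$, then $\pi_s^j=\pi_t^jK_{ts}$. For each entry $e\in I(t)$ there is a vector $q_{te}$ such that $p_e(j)=\pi^j_t\,q_{te}$ in every version $j$ containing $t$.*

*Proof.* Let $U=I(s)\cup(X_s\setminus X_t)$. Every edge touching $U$ is assigned within the subtree of $s$. Every edge assigned there has both ends in $U\cup(X_s\cap X_t)$. So, given a configuration $x$ of $X_t$ of positive probability, the law of $U$ is proportional to the product of those edge weights. Summing over $I(s)$ gives the row $K_{ts}(x,\cdot)$.

For the second claim, set $q_{te}=K_{ts}\chi_e$ if $s$ owns $e$, and $q_{te}=K_{ts}q_{se}$ if $e\in I(s)$. These vectors depend only on fields that are never modified. ∎

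## 4 Tracking the Posterior

In this section $T$, or an upper bound used in its place, is known in advance. Put $\theta=\varepsilon/(4\lambda)$ and $\beta_e=b_e+\tau$. The table is filled exactly at time $0$ by one downward pass.

**Gram Matrices.** Each record of the current version has one modifiable field,
$$G_t=\sum_{e\in I(t)}\frac{q_{te}q_{te}^{\top}}{\beta_e^2}
=\sum_{s\text{ child of }t}K_{ts}\Big(G_s+\sum_{e\text{ owned by }s}\frac{\chi_e\chi_e^\top}{\beta_e^2}\Big)K_{ts}^\top .$$
The second expression takes $D^{O(1)}$ time. We evaluate it throughout version $0$ and for every record created later. If $t$ belongs both to version $i$ and to the current version $j$, Lemma 1 gives
$$(\pi_t^j-\pi_t^i)\,G_t\,(\pi_t^j-\pi_t^i)^\top=\sum_{e\in I(t)}\Big(\frac{u_e(j)-u_e(i)}{\beta_e}\Big)^2. \tag{1}$$
One small quadratic form thus measures the movement of all the beliefs in a cluster.

**Comparing Two Versions.** The procedure $\mathrm{Refresh}(i,j)$, where $j$ is current, finds all entries with
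$$|u_e(j)-u_e(i)|>\theta\beta_e \tag{2}$$
and overwrites them.

1. Walk down version $j$ through the records created after version $i$, computing $\pi^j$ for them and their children. The older children reached in this way form the *frontier*.
2. Walk down version $i$, computing $\pi^i$ and stopping at frontier records.
3. Test (2) directly for the variables in the bags reached in step 1.
4. Evaluate (1) at each frontier record. If the value exceeds $\theta^2$, *expand* the record: compute $\pi^i$ and $\pi^j$ at its children, test the entries they own, and apply this step to the children.
5. Set $b_e=p_e(j)$ for each entry found. Recompute $G$, from the bottom up, at the visited records of version $j$.

Let $R_{ij}$ be the number of records in exactly one of versions $i$ and $j$.

**Lemma 2 (Refresh).** *The procedure overwrites exactly the entries satisfying (2), leaves all current Gram matrices correct, and takes time*
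$$D^{O(1)}\Big(R_{ij}+H\sum_e\min\Big\{1,\frac{(u_e(j)-u_e(i))^2}{\theta^2\beta_e^2}\Big\}\Big),$$
*where $\beta_e$ has its value at the start of the call.*

*Proof.* Each frontier record belongs to both versions and has the same subtree in each. Every record common to the two versions lies in one of these subtrees. Hence steps 1 and 2 visit $O(R_{ij})$ records. In either walk, the bags reached cover exactly the vertices that are interior to no frontier record. So both marginals needed in step 3 are available.

Any other entry is interior to a frontier record. If it satisfies (2), then (1) exceeds $\theta^2$ at every record from that frontier record down to the parent of the entry's owner. The entry is therefore tested. A change to $\beta_e$ affects $G$ only at the proper ancestors of the owner of $e$, and all of these were visited.

For an expanded record $t$, the terms of the displayed sum with $e\in I(t)$ add up to at least $1$. Records at the same depth have disjoint interiors. So the sum bounds the number of expansions at each depth. ∎

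**Dynamic Updates.** A *dyadic interval of level $h$* is an interval $(j-2^h,j]\subseteq(0,T]$ with $2^h\mid j$. There are at most $\lambda$ levels. After update $j$, we call $\mathrm{Refresh}(j-2^h,j)$ for every $h$ with $2^h\mid j$, in increasing order of $h$.

To express the cost, write $y_e(i,j)=\ln u_e(j)-\ln u_e(i)$ and define the *squared movement*
$$M=\sum_{(i,j]\text{ dyadic}}\ \sum_e\min\big\{1,\;y_e(i,j)^2/\varepsilon^2\big\}.$$
The next lemma bounds $M$ for observations drawn from the model.

**Lemma 3 (Movement of a Belief).** *Let $u_0,\dots,u_r$ be a martingale with values in $[\tau,2]$. Put $y_i=\ln(u_i/u_{i-1})$ and $V=\sum_i\min\{1,y_i^2\}$. Then $\mathbb E\exp(V/9)\le\sqrt{2/\tau}$.*

*Proof.* For $|y|\le1$ we have $\ln\cosh(y/2)\ge\ln(1+y^2/8)\ge y^2/9$. By monotonicity in $|y|$, it follows that $\ln\cosh(y/2)\ge\min\{1,y^2\}/9$ for all $y$. Hence
$$\exp(V/9)\le\prod_i\cosh(y_i/2)=\sqrt{\frac{u_0}{u_r}}\;\prod_i\frac{1+u_i/u_{i-1}}2 .$$
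The square root is at most $\sqrt{2/\tau}$. Each factor of the last product has conditional mean $1$ given the past, so the product has mean $1$. ∎

**Theorem 1 (All Marginals).** *For every update sequence, the algorithm keeps the table $\varepsilon$-accurate and takes total time*
$$d^{O(kw)}\big((n+T)\lambda^2+\lambda^3M\big).$$
*If the updates are observations drawn from the model, its expected total time is*
$$d^{O(kw)}\Big((n+T)\lambda^2+n\lambda^4\,\frac{\ln(2/\tau)}{\varepsilon^2}\Big).$$
*In that case the same bound holds with probability at least $1-\delta$ when $\ln(2/\tau)$ is replaced by $\ln(2nd\lambda/(\tau\delta))$.*

*Proof.* Consider accuracy first. Fix an entry $e$ at the end of step $j$, and let $i\le j$ be the last time it was written. Then $\beta_e=u_e(i)$ throughout steps $i+1,\dots,j$. The interval $(i,j]$ is a disjoint union of at most $2\lambda$ dyadic intervals. Each was examined at its right endpoint, and $e$ was not overwritten. By Lemma 2,
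$$|u_e(j)-\beta_e|\le2\lambda\theta\beta_e=\tfrac{\varepsilon}{2}\beta_e . \tag{3}$$
This implies $|\ln u_e(j)-\ln\beta_e|\le\varepsilon$.

For the running time, we claim that at the start of each call $\mathrm{Refresh}(i,j)$,
$$\beta_e\ge\tfrac12\min\{u_e(i),u_e(j)\}.$$
At level $0$ this follows from (3) at time $i=j-1$. At a higher level there are two cases. If $e$ has already been written in step $j$, then $\beta_e=u_e(j)$. Otherwise it failed test (2) at level $0$, so $u_e(j)\le(1+\varepsilon/2+\theta)\beta_e\le2\beta_e$.

Let $y=|y_e(i,j)|$. If $y\le\varepsilon$, the claim gives $|u_e(j)-u_e(i)|/\beta_e\le2(\exp(y)-1)\le4y$. Therefore, for every $y$,
$$\min\Big\{1,\frac{(u_e(j)-u_e(i))^2}{\theta^2\beta_e^2}\Big\}\le256\,\lambda^2\min\{1,y^2/\varepsilon^2\}.$$
Each record enters the tree once and leaves it at most once. So the numbers $R_{ij}$ add up to at most $2R$ on each level. Summing Lemma 2 over all calls gives time $D^{O(1)}(\lambda R+H\lambda^2M)$. This also covers initialization and the creation of records, and proves the first bound.

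Now suppose the observations are drawn from the model. For each entry $e$ and level $h$, the values of $u_e$ at multiples of $2^h$ form a martingale in $[\tau,2]$. Let $V_{e,h}$ be its sum from Lemma 3. There are at most $nd\lambda$ pairs $(e,h)$, and
$$M\le\varepsilon^{-2}\sum_{e,h}V_{e,h}.$$
Jensen's inequality gives $\mathbb E\,V_{e,h}\le\frac92\ln(2/\tau)$, which proves the expected bound. By Markov's inequality and a union bound, with probability at least $1-\delta$ every $V_{e,h}$ is at most $9\ln\big(nd\lambda\sqrt{2/\tau}/\delta\big)$. ∎

For a hidden Markov model whose observations arrive in order and follow the model, Theorem 1 maintains every smoothed, filtered and predicted marginal in near-linear expected total time. The chain need not forget its past. The theorem also permits an observer who always measures the variable that the table shows to be most uncertain, which a priority queue identifies with logarithmic overhead.

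## 5 Competing with the Best Table

Theorem 1 charges for small oscillations that an optimal table would ignore. We now remove that charge. Fix $\eta\in(0,1]$ and put $\varepsilon_1=(1+\eta/2)\varepsilon$ and $\varepsilon_2=(1+\eta)\varepsilon$.

**Repairing an Entry.** Each entry keeps a closed interval $J_e$, initially $[\ln u_e(0)-\varepsilon,\ \ln u_e(0)+\varepsilon]$. In this section $\ln\beta_e$ is the midpoint of $J_e$. The table shows $\beta_e-\tau$ truncated to $[0,1]$; truncation can only improve accuracy.

Entry $e$ is *violated* if $|\ln u_e-\ln\beta_e|>\varepsilon_1$ at the current time. To *repair* it, we intersect $J_e$ with $[\ln u_e-\varepsilon,\ \ln u_e+\varepsilon]$. If the intersection is empty, we reset $J_e$ to the latter interval and begin a new *phase*.

**Lemma 4 (Repairs).** *If only violated entries are repaired, there are at most $\lceil\log_2(4/\eta)\rceil\,(\mathrm{OPT}(\varepsilon)+nd)$ repairs.*

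*Proof.* The interval used in a repair lies on one side of the midpoint of $J_e$, at distance more than $\eta\varepsilon/2$. A repair therefore either ends the phase or at least halves $|J_e|$. It must end the phase if $|J_e|\le\eta\varepsilon$. Each phase starts with length $2\varepsilon$, so it has at most $\lceil\log_2(4/\eta)\rceil$ repairs.

If a phase starts at time $i$ and ends at time $j$, no number is within $\varepsilon$ of all of $\ln u_e(i),\dots,\ln u_e(j)$. Every $\varepsilon$-accurate table thus overwrites $e$ during $(i,j]$. These intervals are disjoint for different phases of $e$. Each entry has only one unfinished phase. ∎

**Finding a Violation.** Put $z_e=\beta_e\cosh\varepsilon_1$ and $r_e=\beta_e\sinh\varepsilon_1$. Then $e$ is violated exactly when $|u_e-z_e|>r_e$. Let $m$ be the least even integer with $(1+\eta/10)^m\ge nd$, so that $m=O(\eta^{-1}\log(nd))$. Define the *score*
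$$\sigma_e=\big((u_e-z_e)/r_e\big)^m.$$
Scores are nonnegative, and they exceed $1$ exactly at violated entries.

In place of $G_t$, each current record stores the number $N_t$ of its interior entries and the coefficients of a polynomial in a row vector $\xi$:
$$Q_t(\xi)=\sum_{s\text{ child of }t}\Big[\,Q_s(\xi K_{ts})+\sum_{e\text{ owned by }s}\Big(\frac{\xi K_{ts}\,(\chi_e+(\tau-z_e)\mathbf 1)}{r_e}\Big)^m\Big].$$
By Lemma 1 and induction, $Q_t(\pi_t)=\sum_{e\in I(t)}\sigma_e$, where $\pi_t$ is the current marginal of $X_t$.

After each update, we repeat the following while the top record has $Q_t(\pi_t)>N_t$. At any record satisfying this inequality, either a child satisfies it too, or a child owns an entry with score above $1$. We descend accordingly until we find a violated entry. We repair it and recompute the polynomials on the path back to the top.

**Theorem 2 (Instance Optimality).** *For every update sequence, the algorithm keeps the table $(1+\eta)\varepsilon$-accurate, makes at most $\lceil\log_2(4/\eta)\rceil(\mathrm{OPT}(\varepsilon)+nd)$ overwrites, and takes total time*
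$$\binom{m+D}{D}^{O(1)}\big(n+T+\mathrm{OPT}(\varepsilon)\big).$$
*For fixed $d,k,w,\eta$, the leading factor is polylogarithmic in $n$. On pairwise forests, a variant has leading factor $\binom{2m+2d}{2d}^{O(1)}$, which is at most $2^{O(d)}n^\alpha$ for all fixed $\eta,\alpha>0$.*

*Proof.* Only violated entries are repaired, so Lemma 4 bounds the overwrites and shows that the loop terminates. At termination every score is at most $nd$. Hence $|u_e-z_e|\le(1+\eta/10)r_e$.

Since $\varepsilon_1\le\frac32\varepsilon\le\frac34$, we have $\sinh\varepsilon_1\le1.65\,\varepsilon$. So $u_e/\beta_e$ is within $0.165\,\eta\varepsilon$ of the interval $[\exp(-\varepsilon_1),\exp(\varepsilon_1)]$. Since $\varepsilon_2\le1$, replacing $\varepsilon_1$ by $\varepsilon_2$ moves each endpoint outward by at least $\exp(-1)\,\eta\varepsilon/2>0.18\,\eta\varepsilon$. The table is therefore $\varepsilon_2$-accurate.

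There are $B=\binom{m+D}{D}$ monomials of degree at most $m$ in $D$ variables. To substitute linear forms into a polynomial, we compute the image of each monomial from that of a monomial of one lower degree. Recomputing or evaluating one $Q_t$ thus takes $B^{O(1)}$ time. This is done once per created record and $O(H)$ times per update or repair. The quantities $D$, $H$ and $\log(4/\eta)$ are all at most $B^{O(1)}$, so the time bound follows. Also $B\le(m+1)^D$, which is polylogarithmic for fixed parameters.

For pairwise forests, regard variables as vertices and pairwise factors as edges. A unary factor becomes an edge to a dummy vertex with one value. We use top trees [4]. For each component they maintain a binary hierarchy of depth $O(\log n)$, whose clusters are connected edge sets with at most two boundary vertices. An edge insertion or deletion causes $O(\log n)$ splits and merges.

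Give each boundary vertex $v$ of a cluster $C$ a vector $\xi_v$ of at most $d$ indeterminates. Let $Z_C(\xi)$ be the sum, over assignments to the vertices of $C$, of the product of its factors and the weights $\xi_v(x_v)$. For an entry $e$ of a non-boundary vertex, let $Z_{C,e}(\xi)$ be the part of this sum consistent with $e$. We store
$$Q_C(\xi)=\sum_e\Big(\frac{Z_{C,e}(\xi)+(\tau-z_e)Z_C(\xi)}{r_e}\Big)^m,$$
which has degree at most $2m$ in at most $2d$ variables. When the $\xi_v$ are the sum-product messages entering $C$, it equals $Z^m\sum_e\sigma_e$, where $Z$ is the normalizing constant of the component.

Suppose $C$ merges $C_1$ and $C_2$ at their common vertex $v$. Any other boundary vertex of $C_1$ is also a boundary vertex of $C$. In the polynomials of $C_1$, replace $\xi_v$ by the vector obtained by summing over $C_2$ with $x_v$ fixed, including the weights of those boundary vertices of $C$ that lie in $C_2$. This turns $Z_{C_1}$ into $Z_C$ and $Z_{C_1,e}$ into $Z_{C,e}$. The same holds with the two children exchanged.

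Thus $Q_C$ is the sum of two substituted polynomials, plus the terms of $v$ if $v$ is not on the boundary of $C$. Each child polynomial is homogeneous of degree $m$ in each of its boundary vectors, so no intermediate product has degree above $2m$. The same substitutions give the children's incoming messages during a descent. We run the repair loop on the $O(1)$ components touched by an update, and the analysis above applies with $B=\binom{2m+2d}{2d}$.

Finally, the binomial theorem gives $\binom{2m+2d}{2d}\le(1+a)^{2m}(1+1/a)^{2d}$ for every $a>0$. Taking $a$ to be a small enough constant, depending on $\eta$ and $\alpha$, proves the last claim. ∎

## 6 Lower Bounds

**The Number of Overwrites.** We first show that the dependence on $n$, $\varepsilon$ and $\tau$ in Theorem 1 is right up to the factors of $\lambda$.

**Theorem 3 (Necessary Movement).** *Let $\varepsilon\le1/14$ and $\tau\le1/64$. There is a binary Markov chain and a strategy making $T=O(\varepsilon^{-2}\log(1/\tau))$ observations drawn from the model such that $\mathbb E\,\mathrm{OPT}(\varepsilon)=\Omega(n\varepsilon^{-2}\log(1/\tau))$.*

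*Proof.* Take $\Theta(n)$ variables, all constrained to equal one bit whose prior probability of being $1$ is $1/8$. Put $\rho=7\varepsilon\le1/2$ and $T=\lceil\rho^{-2}\ln(1/\tau)\rceil$. While the posterior $p$ lies in $[\tau,1/2]$, observe a sign with
$$L(\pm\mid1)=\frac{1\pm\rho}{2},\qquad L(\pm\mid0)=\frac{1-p(1\pm\rho)}{2(1-p)}.$$
The posterior moves to $p(1\pm\rho)$ with equal probabilities. Once $p$ leaves the interval, make only uninformative observations.

Each informative step changes $\ln(p+\tau)$ by at least $\ln(1+\rho/2)\ge\rho/3>2\varepsilon$. It therefore forces an overwrite at every variable. Let $N\le T$ be the number of informative steps.

If $p$ stays in the interval through time $T$ with probability at least $1/8$, then $\mathbb EN\ge T/8$. Suppose otherwise. By optional stopping, $p$ exits above $1/2$ with probability at most $1/4$. It therefore exits below $\tau$ with probability at least $5/8$. Each informative step changes $\ln p$ by $\frac12\ln(1-\rho^2)\ge-\rho^2$ in expectation, so
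$$-\ln8-\rho^2\,\mathbb EN\le\mathbb E\ln p(T)\le\tfrac58\ln\tau.$$
Since $\ln8\le\frac12\ln(1/\tau)$, we get $\mathbb EN\ge\ln(1/\tau)/(8\rho^2)$. ∎

**The Domain Size.** In the Orthogonal Vectors problem we are given sets $A,B\subseteq\{0,1\}^{c\log N}$ of size $N$, and ask whether some $a\in A$ and $b\in B$ have inner product $0$. The *Orthogonal Vectors hypothesis* says that no $\alpha>0$ admits an $O(N^{2-\alpha})$-time algorithm for every constant $c$. On standard machines it follows from the Strong Exponential Time Hypothesis [17]. We assume it for the machine on which the inference algorithm runs.

We need codes with the following properties. For each $\gamma\in(0,1)$ there is a constant $\kappa$ such that, for every fixed prime $q\ge1+8/\gamma$ and all large $\ell$, one can construct in polynomial time linear codes $\mathcal C,\mathcal C'\subseteq\mathbb F_{q^2}^{L}$, with $\ell\le L\le\kappa\ell$, for which:

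- every assignment to the first $\ell$ coordinates extends to a word of $\mathcal C$;
- the coordinatewise product of two words of $\mathcal C$ lies in $\mathcal C'$;
- distinct words of $\mathcal C'$ agree in at most $\gamma L$ coordinates.

These are one-point codes on the Garcia–Stichtenoth tower [10, 15], as used in [14]. The $i$th curve has genus at most $q^i$ and at least $(q-1)q^i$ evaluation points. Choose the least $i$ with $(q-1)q^i\ge8\ell/\gamma$, so that $q^i\le16\ell/\gamma$. Put $r=\ell+q^i$, use $L=\lceil2r/\gamma\rceil$ points, and allow pole orders $r$ for $\mathcal C$ and $2r$ for $\mathcal C'$. The first property follows from Riemann–Roch after reordering coordinates. The other two follow from the pole orders.

**Theorem 4 (The Price of Instance Optimality).** *Assume the Orthogonal Vectors hypothesis. Let $\tau=1$, and fix $\gamma\in(0,1/10]$, $\alpha\in(0,1)$ and a function $g(d)=2^{o(d)}$. No deterministic algorithm keeps a $1/4$-accurate table on pairwise trees in total time*
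$$g(d)\,n^{1-\alpha}\big(n+T+\mathrm{OPT}(\gamma)\big).$$
*This holds even for trees of bounded degree in which only one unary factor ever changes.*

*Proof.* Take an instance $A,B$. Let $K$ be a large constant and $q\in(K,2K]$ a prime. Pad each vector $a$ with zeros and cut it into $K$ blocks of length $\ell=\lceil c\log N/K\rceil$. Extend the blocks to words $\hat a_1,\dots,\hat a_K\in\mathcal C$, and do the same for each $b$. Define
$$W_{ab}=\sum_{i=1}^K\hat a_i\hat b_i\in\mathcal C'.$$
Since $q>K$, the vectors $a$ and $b$ are orthogonal exactly when $W_{ab}$ vanishes on its first $\ell$ coordinates.

Enumerate the words $W\in\mathcal C'$ that vanish on those coordinates. There are at most $(2K)^{2\kappa\ell}$ of them. This is at most $N^{\alpha/2}$ when $K$ is large enough in terms of $c,\alpha,\gamma$ and $N$ is large.

For each $W$ we build a model. It has a path of $N$ variables, indexed by $A$ and constrained to be equal. Their common value is a tuple
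$$(j,s_1,\dots,s_K)\in\{1,\dots,L\}\times\mathbb F_{q^2}^K,$$
so $d=Lq^{2K}=O(\log N)$. To path variable $a$ we attach a binary leaf $Y_a$, which equals $1$ exactly when $\sum_i\hat a_i(j)s_i=W(j)$.

For each $b\in B$ in turn, set a unary factor at one end of the path to the uniform distribution on the $L$ tuples $(j,\hat b_1(j),\dots,\hat b_K(j))$. The first $b$ gives the initial model. Then $\Pr(Y_a=1)$ is the fraction of coordinates on which $W_{ab}$ and $W$ agree. It equals $1$ if $W_{ab}=W$, and is at most $\gamma$ otherwise. Every entry of a path variable is at most $1/L\le\gamma$.

Suppose there is no orthogonal pair. Then, for every $W$, a fixed table of zeros and ones is $\gamma$-accurate throughout, so $\mathrm{OPT}(\gamma)=0$. Since $n$ and $T$ are $O(N)$, each run finishes within $g(d)\,O(N^{2-\alpha})=N^{2-\alpha+o(1)}$ steps. Every entry $e=(Y_a,1)$ always has $\ln(1+b_e)\le\gamma+1/4<0.4$.

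Suppose instead that $a$ and $b$ are orthogonal. In the run for $W=W_{ab}$, after $b$ is processed, the entry $e=(Y_a,1)$ has $\ln(1+b_e)\ge\ln2-1/4>0.4$.

We therefore inspect the initial table and, after each update, the entries just overwritten. We answer yes if some such leaf entry exceeds the threshold $0.4$, or if some run exceeds $N^{2-3\alpha/4}$ steps. For large $N$ this decides the instance in time $O(N^{2-\alpha/4})$, for every $c$. This contradicts the hypothesis. ∎

Theorem 2 with $\varepsilon=1/8$ and $\eta=1$ solves this same problem with overhead $2^{O(d)}n^{\alpha}$, because $\mathrm{OPT}(1/8)\le\mathrm{OPT}(\gamma)$. Its dependence on $d$ is thus conditionally optimal on pairwise forests, up to the constant in the exponent.

## 7 Conclusion

For factor graphs of bounded treewidth, arity and domain size, adaptive inference can maintain an approximation of the entire output of sum-product, under changes to both factors and structure. For observations drawn from the model, the expected total cost is near-linear at fixed accuracy. For arbitrary changes, and with a constant-factor slack in accuracy, the cost is within a polylogarithmic factor of reading the input and writing the necessary entries.

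We have not optimized the exponents or analyzed finite-precision arithmetic. Two questions remain open. Can the power of $\log n$ in Theorem 2 be made independent of the domain size and treewidth? And can an exact posterior *sample* on a tree be maintained efficiently with a near-optimal number of changes?

## References

[1] A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP theorems for hardness of approximation in P. In *FOCS*, 2017.

[2] U. A. Acar, A. T. Ihler, R. R. Mettu, and Ö. Sümer. Adaptive Bayesian inference. In *NIPS*, 2007.

[3] U. A. Acar, A. T. Ihler, R. R. Mettu, and Ö. Sümer. Adaptive inference on general graphical models. In *UAI*, 2008.

[4] S. Alstrup, J. Holm, K. de Lichtenberg, and M. Thorup. Maintaining information in fully dynamic trees with top trees. *ACM Transactions on Algorithms*, 1(2):243–264, 2005.

[5] A. Barvinok. Approximating a norm by a polynomial. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, 2003.

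[6] A. L. Delcher, A. J. Grove, S. Kasif, and J. Pearl. Logarithmic-time updates and queries in probabilistic networks. *Journal of Artificial Intelligence Research*, 4:37–59, 1996.

[7] S. Dong, Y. Gao, G. Goranci, Y. T. Lee, R. Peng, S. Sachdeva, and G. Ye. Nested dissection meets IPMs: Planar min-cost flow in nearly-linear time. In *SODA*, 2022.

[8] S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path. In *STOC*, 2021.

[9] W. Feng, K. He, X. Sun, and Y. Yin. Dynamic inference in probabilistic graphical models. In *ITCS*, 2021.

[10] A. Garcia and H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *Journal of Number Theory*, 61:248–273, 1996.

[11] M. Kaess, H. Johannsson, R. Roberts, V. Ila, J. J. Leonard, and F. Dellaert. iSAM2: Incremental smoothing and mapping using the Bayes tree. *International Journal of Robotics Research*, 31(2), 2012.

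[12] T. Korhonen. Dynamic treewidth in logarithmic time. arXiv:2504.02790, 2025.

[13] A. Nath and P. Domingos. Efficient belief propagation for utility maximization and repeated inference. In *AAAI*, 2010.

[14] A. Rubinstein. Hardness of approximate nearest neighbor search. In *STOC*, 2018.

[15] K. W. Shum, I. Aleshnikov, P. V. Kumar, H. Stichtenoth, and V. Deolalikar. A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert–Varshamov bound. *IEEE Transactions on Information Theory*, 47(6):2225–2241, 2001.

[16] Ö. Sümer, U. A. Acar, A. T. Ihler, and R. R. Mettu. Adaptive exact inference in graphical models. *Journal of Machine Learning Research*, 12:3147–3186, 2011.

[17] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.

[18] K. Yi and Q. Zhang. Multidimensional online tracking. *ACM Transactions on Algorithms*, 8(2), 2012.
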